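# Unconstrained secret-key capacity of a pure-loss bosonic broadcast channel with an idle receiver, to first order in the eavesdropper's transmittance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure-loss bosonic broadcast channel delivers fractions $\eta_B$, $\eta_C$ and $\eta_E$ of the sender's light to two receivers and a passive eavesdropper. If the second receiver helps, the secret-key capacity between the sender and the first receiver is $\ln(1+\eta_B/\eta_E)$. We study the case in which the second receiver is trusted but idle, also known as restricted eavesdropping. The same expression has served as the upper bound for this case, and we show that it is not tight when $\eta_E$ is small. For fixed $0<\eta_B<1$, the capacity is $\ln(\eta_B/\eta_E)+O(\eta_E^2\ln^2(1/\eta_E))$ as $\eta_E\to0$. The first-order term $\eta_E/\eta_B$ of the cooperative rate is therefore due entirely to the helper. The converse covers adaptive two-way protocols with arbitrary quantum inputs and no energy constraint, against an eavesdropper with a noiseless receiver and a perfect quantum memory. We also show that the remainder is strictly positive. Its exact size is left open.

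## I. Introduction

Optical loss limits the rate of quantum key distribution, even when local operations and classical communication (LOCC) are free. Takeoka, Guha and Wilde proved a protocol-independent limit of this kind [1]. Pirandola, Laurenza, Ottaviani and Banchi then used the relative entropy of entanglement (REE) to show that a pure-loss channel of transmittance $\eta_B$ has key capacity $-\ln(1-\eta_B)$ [2]; see also [3]. We give all rates in nats per channel use. The corresponding energy-constrained problem was treated recently in [4], [5]. In all these works the eavesdropper, Eve, obtains every photon that Bob does not.

Takeoka, Seshadreesan and Wilde extended the theory to broadcast channels [6], [7]; see also [8]. For two receivers, Bob and Charlie, their capacity region gives the maximal Alice–Bob key rate

$$
K_{\rm coop}=\ln\frac{1-\eta_C}{1-\eta_B-\eta_C}=\ln\Big(1+\frac{\eta_B}{\eta_E}\Big),\qquad \eta_E=1-\eta_B-\eta_C. \tag{1}
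$$

Their protocol reaches this rate by having Charlie merge his system into Alice's. Their converse evaluates the REE across the cut $B:AC$. It allows Alice and Charlie to act jointly, so it cannot tell whether Charlie's participation is needed.

The question matters because $C$ may simply be light that nobody collects. Pan *et al.* [9] studied this situation as a model of a free-space eavesdropper with a finite aperture. Write $K_{\rm idle}$ for its capacity. They obtained

$$
\ln\frac{\eta_B}{\eta_E}\le K_{\rm idle}\le \ln\Big(1+\frac{\eta_B}{\eta_E}\Big). \tag{2}
$$

The lower bound comes from coherent states and direct reconciliation. Their reverse-reconciliation rate is smaller for fixed $\eta_B$ and small $\eta_E$. The upper bound is taken from [6], [7], and we know of no published improvement on it.

Here we show that the upper bound in (2) cannot be reached when Eve's share is small enough. The two sides of (2) differ at first order in $\eta_E$, and to this order the lower bound is the correct one. Thus the capacity theorem of [6] does not extend to an idle receiver.

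Our converse does not assign Charlie's light to either side of a cut. We first reduce an adaptive protocol to an inequality about a single measurement vector of Bob's. This step is an induction over public messages, in the tradition of the conditional mutual information bounds of [10]–[13]. We then compare two commuting observables, one on Charlie's light and one on Eve's, by applying Hadamard's three-lines theorem to a family of Gaussian kernels. The general idea of controlling a logarithmic average by slightly smoothing a test comes from reverse-hypercontractivity converses [14], [15].

Section II defines the protocol and the channel. Section III states the main theorem and proves its two parts, and Section IV lists open problems. The appendix treats more than two receivers.

## II. Key agreement with an idle receiver and the channel model

The channel is the isometry $U$ that acts on coherent states as

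$$
U|\alpha\rangle_{A'}=|\sqrt{\eta_B}\,\alpha\rangle_B\,|\sqrt{\eta_E}\,\alpha\rangle_E\,|\sqrt{\eta_C}\,\alpha\rangle_C ,
$$

where the three transmittances are positive and sum to one.

In an $(n,d,\varepsilon)$ protocol, Alice and Bob start in a product state. They interleave $n$ channel uses with finitely many public messages, each produced by an arbitrary local instrument with finitely many outcomes. We place no bound on the number or length of the messages, the local memories, or the input energy. At the end they measure their systems and obtain $K_A,K_B\in\{1,\dots,d\}$.

Eve holds all the modes $E$ and the transcript $M$. The state of $K_AK_BEM$ must be within trace distance $\varepsilon$ of one in which $K_A=K_B$ is uniform and independent of $EM$. Charlie does nothing. His modes are unavailable to Eve, and the key need not be hidden from him. The capacity $K_{\rm idle}$ is the supremum of the rates $\frac1n\ln d$ achievable with $\varepsilon\to0$ as $n\to\infty$.

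In the proofs we abbreviate

$$
b=\eta_B,\quad c=\eta_C,\quad \eta=\eta_E,\quad r=c+\eta,\quad h_a=\frac{ab}{a+b},\quad h=h_c .
$$

For $a>0$, let $\mathcal F_a$ be a copy of the $n$-mode Fock space, with creation operators $\hat a_i^\dagger$. For $y\in\mathbb C^n$ define the exponential vector

$$
|y)_a=\exp\Big(\sqrt a\sum_i y_i\hat a_i^\dagger\Big)|0\rangle,\qquad (y'|y)_a=e^{a\,\bar y'y}.
$$

A product of two vectors in $\mathbb C^n$ always means the sum of the products of their coordinates. In this notation $U^{\otimes n}|y)_1=|y)_b|y)_\eta|y)_c$.

Let $V:\mathcal F_r\to\mathcal F_\eta\otimes\mathcal F_c$ be the beam-splitter isometry $|v)_r\mapsto|v)_\eta|v)_c$, and put $\Pi=VV^\dagger$. As in [6], we use the freedom to reorder the beam splitters that make up the channel. It shows that every output state has the following two properties.

* **(S1)** On $EC$, it is supported in the range of $\Pi$.
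* **(S2)** On $BC$, it is supported in the closed span of the vectors $|y)_b|y)_c$.

We write $g(x)=(x+1)\ln(x+1)-x\ln x$, and $H_2$ is the binary entropy in nats. For positive trace-class operators, $D(\omega\|\rho)=\operatorname{Tr}\omega(\ln\omega-\ln\rho)$, with no normalization.

## III. Unconstrained capacity with an idle receiver

**Theorem 1.** *For all positive transmittances,*

$$
K_{\rm idle}\ \ge\ \ln\frac{\eta_B}{\eta_E}+\eta_E\,e^{-1-H_2(\eta_B)/\eta_E}. \tag{3}
$$

*For every real $\ell\ge4$ that satisfies*

$$
600\,\ell\,\eta_E\le\frac{\eta_B\eta_C}{\eta_B+\eta_C}, \tag{4}
$$

*we also have*

$$
K_{\rm idle}\ \le\ \ln\frac{\eta_B}{\eta_E}+3e^{-\ell}+6600\,\frac{\ell^2\eta_E^2}{\eta_B\eta_C}. \tag{5}
$$

Taking $\ell=2\ln(\eta_B/\eta_E)$ gives the following.

**Corollary 2.** *For fixed $0<\eta_B<1$ and $\eta_E\to0$,*

$$
K_{\rm idle}=\ln\frac{\eta_B}{\eta_E}+O\Big(\eta_E^2\ln^2\frac1{\eta_E}\Big),
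\qquad
K_{\rm coop}-K_{\rm idle}=(1-o(1))\frac{\eta_E}{\eta_B}.
$$

*The second relation holds along any sequence of channels for which $\eta_B/\eta_E\to\infty$ and $\eta_C/[\eta_E\ln^2(\eta_B/\eta_E)]\to\infty$.*

So even a vanishing fraction of idle light can remove the whole first-order gain. The constants are not optimized, and (5) improves on (2) only for very small $\eta_E$. For example, take $\eta_B=10^{-4}$, $\eta_E=10^{-8}$ and $\ell=15$. Then (5) limits the excess over $\ln(\eta_B/\eta_E)$ to $2.5\times10^{-6}$, whereas (2) allows about $10^{-4}$.

### A. Achievability part

We add a sparse layer of single photons to the coherent-state protocol of [9]. Two standard facts about finite-dimensional i.i.d. classical–quantum sources are needed.

* A random hash of $X^n$, at any rate above $H(X|B)$, lets the holder of $B^n$ recover $X^n$ with vanishing error [16]. By the gentle measurement lemma, the disturbance to the joint state also vanishes.
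* Privacy amplification of a shared $X^n$ gives key at any rate below $H(X|E)$ minus the rate of the published messages [17].

Alice draws $\alpha$ from a finite constellation with $\mathbb E|\alpha|^2\le N_S$. She also draws an independent bit $Z$ with $\Pr[Z=1]=\nu$, and sends the number state $|Z\rangle$ displaced by $\alpha$. All the resulting states have finite-dimensional support.

Alice publishes a hash from which Bob recovers $\alpha^n$. Bob undoes the displacements and counts photons, obtaining $Y^n\in\{0,1\}^n$. He publishes a hash from which Alice, who knows $Z^n$, recovers $Y^n$. Privacy amplification of $(\alpha^n,Y^n)$ then achieves the rate

$$
H(\alpha Y|E)-H(\alpha|B)-H(Y|Z)=H(B)-H(E)+H(E|\alpha Y)-\nu H_2(b). \tag{6}
$$

Here we used the independence of $Y$ and $\alpha$, and the equality $H(B|\alpha)=H_2(\nu b)=H(Y)$.

Given $Y=0$, Eve has the added photon with probability $\nu\eta/(1-\nu b)\le\nu$. Hence

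$$
H(E|\alpha Y)=(1-\nu b)\,H_2\Big(\frac{\nu\eta}{1-\nu b}\Big)\ge\nu\eta\ln\frac1\nu .
$$

With $\nu=e^{-1-H_2(b)/\eta}$, the last two terms of (6) add up to at least $\nu\eta$.

Eve's mean photon number gives $H(E)\le g(\eta(N_S+1))$. If $\alpha$ were Gaussian with variance $N_S$, we would have $H(B)\ge g(bN_S)$, because additive Gaussian noise of variance $N$ always produces output entropy at least $g(N)$ [18]. Entropy is lower semicontinuous, so fine enough finite constellations satisfy this bound up to an arbitrarily small error. Letting $N_S\to\infty$ proves (3).

### B. Converse part

#### 1) Reduction to one measurement vector

**Lemma 3.** *Let $\mathcal X$ be a normal, unital, completely positive map from operators on one mode $B$ to operators on one mode $E$. Suppose that, for every output state $\rho$ of $n$ channel uses and every vector $w$ on $B^n$ with $0<\|w\|\le1$, the operator $\omega=\langle w|\rho_{BE}|w\rangle$ satisfies*

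$$
D(\omega\|\rho_E)-\operatorname{Tr}\omega\ln\mathcal X^{\otimes n}(|w\rangle\langle w|)\le\Theta\operatorname{Tr}\omega . \tag{7}
$$

*Then every protocol with $n$ channel uses has $I(K_A;K_B|EM)\le\Theta$.*

**Proof.** Consider a stage at which $k$ channel uses have occurred and the transcript is $m$. Apply the branches of Alice's instruments selected by $m$, postponing the action of the channel, and trace out her laboratory. This leaves a positive trace-class operator $\psi_m$ on $A'^k$. The selected branches of Bob's instruments define an effect $0\le F_m\le I$ on $B^k$. Put

$$
\omega_m=\operatorname{Tr}_{BC}\big[F_m\,U^{\otimes k}\psi_mU^{\dagger\otimes k}\big],\qquad
\rho_m=\operatorname{Tr}_{BC}\big[U^{\otimes k}\psi_mU^{\dagger\otimes k}\big].
$$

Then $\omega_m$ is Eve's actual unnormalized state, and $\omega_m\le\rho_m$. Define

$$
\Lambda=\sum_mD(\omega_m\|\rho_m),\qquad
\Xi=-\sum_m\operatorname{Tr}\omega_m\ln\mathcal X^{\otimes k}(F_m).
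$$

The quantity $\Lambda$ is finite, $\Xi$ lies in $[0,\infty]$, and both start at zero. They change as follows.

*A channel use* replaces $\psi_m$ by an extension and $F_m$ by $F_m\otimes I$. Since $\mathcal X$ is unital, $\Xi$ is unchanged. By data processing, $\Lambda$ does not decrease.

*A message of Alice's* splits $\psi_m=\sum_j\psi_{mj}$ and leaves $F_m$ fixed. Again $\Xi$ is unchanged and $\Lambda$ does not decrease.

*A message $J$ of Bob's* splits $F_m=\sum_jF_{mj}$ and leaves $\psi_m$ fixed. Drop the index $m$, and write $X_j=\mathcal X^{\otimes k}(F_j)$ and $H=-\sum_jD(\omega_j\|\omega)$. Then

$$
\begin{aligned}
\sum_jD(\omega_j\|\rho)&=D(\omega\|\rho)-H,\\
-\sum_j\operatorname{Tr}\omega_j\ln X_j&\ge-\operatorname{Tr}\omega\ln\sum_jX_j+H .
\end{aligned}\tag{8}
$$

The first line is Donald's identity. In finite dimensions, the second is the joint convexity inequality $\sum_jD(\omega_j\|X_j)\ge D(\omega\|\sum_jX_j)$. In general, replace $X_j$ by $X_j+\delta I$ and compress all operators to increasing finite-dimensional subspaces. The logarithms are then uniformly bounded and converge strongly. The term $H$ converges because the conditional entropy of a finite register is continuous [19]. Finally let $\delta\downarrow0$, using monotone convergence.

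Summing (8) over $m$ shows that $\Lambda$ falls by exactly $H(J|EM)$ and that $\Xi$ rises by at least as much. Hence $\Lambda+\Xi\ge0$ at the end of the protocol.

Now let both keys be announced, and call the new values $\Lambda'$ and $\Xi'$. They do not depend on the order of the two announcements. Taking Bob first gives $\Xi'\ge\Xi+H(K_B|EM)$. Taking Alice first gives $\Lambda'\ge\Lambda-H(K_B|K_AEM)$. Thus

$$
I(K_A;K_B|EM)\le\Lambda'+\Xi'. \tag{9}
$$

It remains to extend (7) from $|w\rangle\langle w|$ to an arbitrary effect $F$. For finite rank this follows from (8), since splitting $F$ into rank-one terms can only increase the left side. For general $F$, take finite-rank effects $F^{(i)}\uparrow F$. Operator monotonicity of the logarithm gives

$$
D(\omega^{(i)}\|\rho_E)-\operatorname{Tr}\omega^{(i)}\ln\mathcal X^{\otimes n}(F)\le\Theta\operatorname{Tr}\omega^{(i)} .
$$

We pass to the limit using lower semicontinuity of $D$ and monotone convergence. The resulting inequality is homogeneous in the input state, so it applies to every term of $\Lambda'+\Xi'$. The traces of the $\omega$'s sum to one, and (9) completes the proof. ∎

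#### 2) Comparing Eve's light with Charlie's

For a matrix $S$ acting on mode labels, let $\Gamma(S)$ be its second quantization. It maps the exponential vector with amplitudes $\boldsymbol\alpha$ to the one with amplitudes $S\boldsymbol\alpha$. On finite linear combinations of exponential vectors, $\Gamma$ respects products and adjoints. For output spaces $\mathcal F_{a'_i}$ and input spaces $\mathcal F_{a_j}$, the kernel $\exp\sum_{ij}\pi_{ij}\bar y_i'y_j$ is that of $\Gamma(S)$ with $S_{ij}=\pi_{ij}/\sqrt{a_i'a_j}$.

For real $t$, define $G_a(t)$ on $\mathcal F_b\otimes\mathcal F_a$ by

$$
(y',v'|G_a(t)|y,v)=\exp\big[(b-t)\bar y'y+t\,\bar y'v+t\,\bar v'y+(a-t)\bar v'v\big]. \tag{10}
$$

Its matrix fixes $(\sqrt b,\sqrt a)$ and has eigenvalue $1-t/h_a$ on $(\sqrt a,-\sqrt b)$. Hence $G_a(t)=(1-t/h_a)^{\hat N}$, where $\hat N$ counts the photons in the $n$ modes along the latter direction. This has three consequences.

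* $G_a(t)$ is a contraction for $0\le t\le2h_a$.
* On $[0,h_a]$ it is positive and decreasing in $t$, and it is injective for $t<h_a$.
* $G_c(h)$ is the projection onto the subspace in (S2).

Fix $w\in\mathcal F_b$ with $0<\|w\|\le1$, and put $T_a(t)=\langle w|G_a(t)|w\rangle$. This is an operator on $\mathcal F_a$. By (10),

$$
V^\dagger\big(I\otimes T_c(t)\big)V=T_r(t). \tag{11}
$$

Assume $\ell\ge4$ and (4), and set

$$
\lambda=2e^{-\ell},\qquad t_0=(1-\lambda)\eta,\qquad \tau=60\,\ell\eta,\qquad
\ln L=\frac{\lambda}{1000}+6600\frac{\ell^2\eta^2}{bc}.
$$

Then

$$
\lambda<0.04,\qquad 240\,\eta\le\tau\le h/10,\qquad h\le\min(b,c,h_r). \tag{12}
$$

Our two observables are

$$
X=T_\eta(t_0)\ \text{ on } E,\qquad T=T_c(\tau)\ \text{ on } C .
$$

We regard them as commuting operators on $EC$.

For Lemma 3, let $\mathcal X$ be the adjoint of the following channel from $E$ to $B$: pure loss of transmittance $1-\lambda$, then quantum-limited amplification of gain $b/t_0$. The adjoint of this amplifier is $t_0/b$ times the pure-loss channel of transmittance $t_0/b$. On $n$ modes it therefore maps $|y)_b(y'|$ to

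$$
(t_0/b)^n\,e^{(b-t_0)\bar y'y}\,|y)_{t_0}(y'|.
$$

The adjoint of the loss maps an operator $O$ to the operator with kernel $e^{(\eta-t_0)\bar v'v}(v'|O|v)_{t_0}$. Comparing with (10) gives

$$
\mathcal X^{\otimes n}(|w\rangle\langle w|)=(t_0/b)^nX . \tag{13}
$$

In particular $X\ge0$. The next lemma is the main step.

**Lemma 4.** *Under (4) with $\ell\ge4$, there is $\vartheta\in[(\ln2)/\ell,\,1)$, independent of $n$ and $w$, such that every $\xi\in\mathcal F_\eta\otimes\mathcal F_c$ satisfies*

$$
\langle\xi|\Pi T\Pi|\xi\rangle\le\big(L^n\langle\xi|X|\xi\rangle\big)^{\vartheta}\,\langle\xi|T|\xi\rangle^{1-\vartheta}. \tag{14}
$$

**Proof.** Both sides are continuous in $w$ and $\xi$, so we may take them to be finite linear combinations of exponential vectors. The same then holds for $\phi=V^\dagger\xi$, because

$$
V^\dagger|u)_\eta|x)_c=|(\eta u+cx)/r)_r .
$$

For $p,q\in\mathbb C$, define $G(p,q)$ from $\mathcal F_b\otimes\mathcal F_r$ to $\mathcal F_b\otimes\mathcal F_\eta\otimes\mathcal F_c$ by

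$$
\begin{aligned}
(y',u,x|G(p,q)|y,v)=\exp\big[&(b-p-q)\bar y'y+(p+q)\bar y'v\\
&+p\,\bar uy+(\eta-p)\bar uv+q\,\bar xy+(c-q)\bar xv\big].
\end{aligned}\tag{15}
$$

The function $A(p,q)=\langle w,\xi|G(p,q)|w,\phi\rangle$ is a finite sum of exponentials, so it is entire. At $(p_*,q_*)=(\tau\eta/r,\ \tau c/r)$, equations (10) and (11) show that its value is

$$
A_*=\langle\phi|T_r(\tau)|\phi\rangle=\langle\xi|\Pi T\Pi|\xi\rangle .
$$

We bound $A$ in two ways and then interpolate.

*First bound.* Write $G(p,q)=\Gamma(S)$ and $G_c(\tau)\otimes I_E=\Gamma(W)$, where $W>0$. The Cauchy–Schwarz inequality gives

$$
|A|^2\le\langle\xi|T|\xi\rangle\,\langle w,\phi|\Gamma(S^\dagger W^{-1}S)|w,\phi\rangle .
$$

The coefficients in (15) have row sums $(b,\eta,c)$ and column sums $(b,r)$. So $S$ maps $(\sqrt b,\sqrt r)$ to $(\sqrt b,\sqrt\eta,\sqrt c)$, which $W$ fixes and $S^\dagger$ maps back. The positive semidefinite matrix $S^\dagger W^{-1}S$ therefore fixes $(\sqrt b,\sqrt r)$. It is thus the matrix of $G_r(t_1)$ for some real $t_1\le h_r$, and

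$$
|A|^2\le\langle\xi|T|\xi\rangle\,\langle\phi|T_r(t_1)|\phi\rangle . \tag{16}
$$

To find $t_1$, put $s=q+ph/b$. In the eigenbasis of $W$, the first column of $\sqrt b\,S$ has components

$$
\frac{b-p}{\sqrt{b+c}},\qquad \frac p{\sqrt\eta},\qquad \frac{h-s}{\sqrt h},
$$

and the corresponding eigenvalues are $1$, $1$ and $1-\tau/h$. The upper left entry of $S^\dagger W^{-1}S$ equals $1-t_1/b$. Using $b-b^2/(b+c)=h$, we obtain

$$
h-t_1=\frac{|h-s|^2}{h-\tau}+\frac{|p|^2}{\eta}+\frac{|p|^2-2b\operatorname{Re}p}{b+c}. \tag{17}
$$

*Second bound.* This time we group the ket $w$ with the bra $\xi$. Put

$$
b_0=b-t_0,\quad \eta_0=\eta-t_0,\quad p_0=p-t_0,\quad \sigma=b-p-q,\quad
\Delta=b_0-\frac{|p_0|^2}{\eta_0}-\frac{|q|^2}{c},
$$

and suppose $\Delta>0$. Consider the Bargmann space of entire functions of $(\zeta_1,\zeta_2,\zeta_3)\in(\mathbb C^n)^3$, with the probability measure proportional to $\exp(-b_0|\zeta_1|^2-\eta_0|\zeta_2|^2-c|\zeta_3|^2)$. The kernel (15) equals $e^{t_0\bar uy}f_{y',v}(y,\bar u,\bar x)$, where

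$$
f_{y',v}(\zeta)=\exp\big[p_0\zeta_1\zeta_2+q\zeta_1\zeta_3+\sigma\bar y'\zeta_1+(\eta_0-p_0)v\zeta_2+(c-q)v\zeta_3+(b-\sigma)\bar y'v\big].
$$

Expand $w=\sum_iw_i|y_i)$, $\xi=\sum_j\xi_j|u_j,x_j)$ and $\phi=\sum_k\phi_k|v_k)$. Then $A=\Omega(f)$, where

$$
f=\sum_{i,k}\bar w_i\phi_k\,f_{y_i,v_k},\qquad
\Omega(f)=\sum_{i,j}w_i\bar\xi_j\,e^{t_0\bar u_jy_i}f(y_i,\bar u_j,\bar x_j).
$$

The reproducing kernel of the space is $\exp(b_0\zeta_1\bar\zeta_1'+\eta_0\zeta_2\bar\zeta_2'+c\,\zeta_3\bar\zeta_3')$. Together with (10), this shows that the linear functional $\Omega$ has $\|\Omega\|^2=\langle\xi|X|\xi\rangle$.

To compute $\|f\|$, integrate $f_{y',v}\overline{f_{y,v'}}$ over $\zeta_2$ and $\zeta_3$. What remains is the integral over $\zeta_1$, against $(b_0/\pi)^n$ times Lebesgue measure, of the exponential of

$$
\begin{aligned}
&-\Delta|\zeta_1|^2+\zeta_1\big(\sigma\bar y'+(\Delta-\sigma)\bar v'\big)+\bar\zeta_1\big(\bar\sigma y+(\Delta-\bar\sigma)v\big)\\
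&\qquad+(r-b+2\operatorname{Re}\sigma-\Delta)\bar v'v+(b-\sigma)\bar y'v+(b-\bar\sigma)\bar v'y .
\end{aligned}
$$

This Gaussian integral equals $(b_0/\Delta)^n\,(y',v'|G_r(t_2)|y,v)$ with $t_2=b-|\sigma|^2/\Delta$. The inequality $|A|\le\|\Omega\|\,\|f\|$ therefore reads

$$
|A|^2\le(b_0/\Delta)^n\,\langle\xi|X|\xi\rangle\,\langle\phi|T_r(t_2)|\phi\rangle . \tag{18}
$$

*Interpolation.* On the strip $0\le\operatorname{Re}z\le1$, let

$$
p(z)=t_0-2\eta e^{-\ell z},\qquad s(z)=\tau+6\eta-\gamma\frac z{2-z},\qquad q(z)=s(z)-\frac hb\,p(z).
$$

We choose $\vartheta$ and $\gamma$ so that this curve passes through $(p_*,q_*)$ at $z=\vartheta$.

The condition on $p$ is $2e^{-\ell\vartheta}=1-\lambda-\tau/r$. By (12) the right side lies in $(0.86,1)$, so $(\ln2)/\ell<\vartheta<1$.

The required value of $s$ is $s_*=\tau-(\tau\eta/r)(1-h/b)$, which lies in $[\tau-\eta/10,\ \tau]$. Hence

$$
0<\gamma=(\tau+6\eta-s_*)\frac{2-\vartheta}{\vartheta}\le\frac{12.2}{\ln2}\,\ell\eta\le18\,\ell\eta .
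$$

On the strip, $|e^{-\ell z}|\le1$ and $|z/(2-z)|\le1$. So $z\mapsto A(p(z),q(z))$ is bounded and holomorphic there.

*The line $\operatorname{Re}z=0$.* Here $|p|\le3\eta$ and $|p-\eta|\le3\eta$. With $\beta=b/(b+c)\in[0,1]$, the last two terms of (17) add up to at most

$$
\frac{|p-\beta\eta|^2}{\eta}+\frac{|p|^2}{b+c}\le 9\eta+\eta=10\eta .
$$

On this line $\big|\frac z{2-z}+\frac12\big|=\frac12$. Since $h-\tau-6\eta\ge\gamma/2$, it follows that $|h-s|\le h-\tau-6\eta$. The first term of (17) is therefore at most

$$
h-\tau-12\eta+\frac{36\eta^2}{h-\tau}\le h-\tau-10\eta .
$$

Thus $\tau\le t_1\le h_r$. Because $T_r$ is decreasing on this interval, (16) gives

$$
|A|^2\le\langle\xi|T|\xi\rangle\,A_* . \tag{19}
$$

*The line $\operatorname{Re}z=1$.* Here $|p_0|=\lambda\eta=\eta_0$ and $|p|\le\eta$. Both $q$ and $p+q$ lie within distance $7\eta+\gamma\le\tau/3$ of $\tau$. By (12),

$$
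b-\frac{4\tau}3\le|\sigma|\le b-\frac{2\tau}3,\qquad
b\ \ge\ \Delta=b-\eta-\frac{|q|^2}c\ \ge\ b-\frac\tau5\ \ge\ 0.98\,b .
$$

For $\tau\le b/10$ we have $(b-2\tau/3)^2\le(b-\tau)(b-\tau/5)$. We also have $(b-4\tau/3)^2/b\ge b-8\tau/3$. Hence $\tau\le t_2\le8\tau/3\le h_r$. Moreover,

$$
\ln\frac{b_0}\Delta\le\frac{b_0-\Delta}{\Delta}\le\frac{\lambda\eta+16\tau^2/(9c)}{0.98\,b}\le\ln L .
$$

So (18) gives

$$
|A|^2\le L^n\langle\xi|X|\xi\rangle\,A_* . \tag{20}
$$

Applying the three-lines theorem at $z=\vartheta$ to (19) and (20), we get

$$
A_*^2\le\big(L^n\langle\xi|X|\xi\rangle\big)^\vartheta\,\langle\xi|T|\xi\rangle^{1-\vartheta}\,A_* ,
$$

which implies (14). ∎

#### 3) Completing the proof

We now verify (7). Let $\rho_{BEC}$ be an output state of $n$ channel uses, and put $\omega_{EC}=\langle w|\rho_{BEC}|w\rangle$. The two support properties give one inequality each.

**Lemma 5.** *With $X$, $T$, $L$ and $\vartheta$ as above,*

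$$
D(\omega_E\|\rho_E)\le\operatorname{Tr}\omega_{EC}\ln T, \tag{21}
$$

$$
\operatorname{Tr}\omega_{EC}(\ln T-\ln X)\le\Big(n\ln L+\frac2\vartheta\Big)\operatorname{Tr}\omega_{EC}. \tag{22}
$$

**Proof.** For (21), define $R:\mathcal F_c\to\mathcal F_b\otimes\mathcal F_c$ by $R\chi=G_c(h)(w\otimes\chi)$. Then $R^\dagger R=T_c(h)\le T$, and (S2) gives $\omega_{EC}=R^\dagger\rho_{BEC}R$.

Let $\hat T=\sum_ja_jP_j\ge T$ be a function of $T$ that takes finitely many values $a_j>0$, with spectral projections $P_j$. From $R^\dagger R\le\hat T$ we get $R\hat T^{-1}R^\dagger\le I$. The operators $\omega_j=\operatorname{Tr}_C[P_j\omega_{EC}]$ therefore satisfy

$$
\sum_j\omega_j=\omega_E,\qquad
\sum_j\frac{\omega_j}{a_j}=\operatorname{Tr}_{BC}\big[R\hat T^{-1}R^\dagger\rho_{BEC}\big]\le\rho_E .
$$

Relative entropy is jointly convex and decreasing in its second argument, so

$$
D(\omega_E\|\rho_E)\le\sum_jD(\omega_j\|\omega_j/a_j)=\operatorname{Tr}\omega_{EC}\ln\hat T .
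$$

Letting $\hat T\downarrow T$ proves (21). The left side is finite and $T\le I$, so $\operatorname{Tr}\omega_{EC}\ln T$ is finite too.

For (22), fix $\mu\ge0$ and put $\kappa=e^{-\vartheta\mu/2}$. Let $Q$ be the joint spectral projection of $X$ and $T$ for the event $L^nX\le e^{-\mu}T$. Applying Lemma 4 to $Q\xi$ gives, for every $\xi$,

$$
\|T^{1/2}\Pi Q\xi\|\le\kappa\,\|T^{1/2}Q\xi\|\le\kappa\,\|T^{1/2}\xi\| .
$$

Iterating and taking adjoints, we find

$$
\|(\Pi Q\Pi)^kT^{1/2}\|\le\kappa^k\quad\text{for all }k\ge1 .
$$

The spectral projection of the positive operator $\Pi Q\Pi$ for $(\kappa,1]$ must therefore annihilate the range of $T^{1/2}$. This range is dense, because $G_c(\tau)$ is positive and injective and $w\ne0$. Hence $\|\Pi Q\Pi\|\le\kappa$.

By (S1), $\omega_{EC}$ is supported in the range of $\Pi$, so $\operatorname{Tr}Q\omega_{EC}\le\kappa\operatorname{Tr}\omega_{EC}$. In other words, a joint measurement of $X$ and $T$ on the normalized state yields $\ln T-\ln X\ge n\ln L+\mu$ with probability at most $e^{-\vartheta\mu/2}$. Integrating over $\mu$ proves (22). ∎

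Combining (21), (22) and (13), we see that (7) holds with

$$
\Theta=n\ln\frac b{t_0}+n\ln L+\frac2\vartheta .
$$

We have $-\ln(1-\lambda)+\lambda/1000\le3e^{-\ell}$ and $2/\vartheta\le3\ell$. So Lemma 3 gives

$$
I(K_A;K_B|EM)\le n\Big[\ln\frac b\eta+3e^{-\ell}+6600\frac{\ell^2\eta^2}{bc}\Big]+3\ell .
$$

For an $(n,d,\varepsilon)$ protocol, the continuity bound for the conditional entropy of a classical register [19] gives

$$
I(K_A;K_B|EM)\ge(1-2\varepsilon)\ln d-2g(\varepsilon).
$$

Dividing by $n$ and letting $n\to\infty$ and $\varepsilon\to0$ proves (5). This completes the proof of Theorem 1. ∎

## IV. Conclusion

We have determined the secret-key capacity of a pure-loss broadcast channel with an idle receiver through first order in $\eta_E$. To that order, entangled inputs and two-way discussion give no advantage over coherent states with direct reconciliation. The REE bound of [6], which is exact when the second receiver cooperates, is not attained for small $\eta_E$ when he does not.

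Several questions remain. For fixed $\eta_B$, the excess over $\ln(\eta_B/\eta_E)$ lies between $e^{-O(1/\eta_E)}$ and $O(\eta_E^2\ln^2(1/\eta_E))$. We expect the smaller order to be correct, but have not proved it. The quadratic term in (5) comes only from the factor $(b_0/\Delta)^n$ in (18).

We also do not know whether $K_{\rm idle}<K_{\rm coop}$ for every $\eta_C>0$, or whether a strong converse holds at the rate in (5). Finally, Lemma 3 uses no property of the bosonic channel, so it may be useful for other wiretap channels in which part of the environment is trusted.

## Appendix: the 1-to-$m$ channel with idle receivers

Consider $m$ receivers with positive transmittances. A nonempty set $\mathcal I$ of them is idle, and the remaining, active receivers take part in the LOCC protocol. For a set $\mathcal T$ of receivers, let $\eta_{\mathcal T}$ be their total transmittance. Keys must be jointly uniform and secret from Eve.

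If everyone cooperates, the sum of the key rates between Alice and the members of $\mathcal T$ can reach $\ln(1+\eta_{\mathcal T}/\eta_E)$ [6], [7]. When $\eta_E$ is small, one idle receiver is enough to lower every such bound.

**Theorem 6.** *Let $\mathcal T$ be a nonempty set of active receivers. Suppose that $\ell\ge4$ and $600\,\ell\eta_E\le\eta_{\mathcal T}\eta_{\mathcal I}/(\eta_{\mathcal T}+\eta_{\mathcal I})$. Then all achievable key rates satisfy*

$$
\sum_{B_i\in\mathcal T}K_{AB_i}\le\ln\frac{\eta_{\mathcal T}}{\eta_E}+3e^{-\ell}+6600\frac{\ell^2\eta_E^2}{\eta_{\mathcal T}\,\eta_{\mathcal I}} . \tag{23}
$$

*Consequently, as $\eta_E\to0$ with the other transmittances bounded away from zero, the capacity for a key common to Alice and all active receivers is*

$$
\ln\frac{\eta_{\min}}{\eta_E}+O\Big(\eta_E^2\ln^2\frac1{\eta_E}\Big),
$$

*where $\eta_{\min}$ is the smallest active transmittance.*

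**Proof.** Merge the members of $\mathcal T$ into one laboratory, and merge all other active receivers with Alice. This can only increase the achievable rates.

Order the beam splitters so that the light of Alice's helpers is split off first. That step is now a local operation of hers. Up to local isometries, what remains is the channel of Section II, with transmittances proportional to $(\eta_{\mathcal T},\eta_{\mathcal I},\eta_E)$. Both (4) and (5) are invariant under a common rescaling of the three transmittances, so (23) follows.

For the common key, the upper bound is (23) with $\mathcal T$ consisting of the weakest active receiver and $\ell=2\ln(\eta_{\min}/\eta_E)$. For the lower bound, use the protocol of Section III-A with $\nu=0$. A single random hash at any rate above $\max_iH(\alpha|B_i)$ lets every active receiver recover $\alpha^n$. Privacy amplification then achieves $\min_iH(B_i)-H(E)$. For fine constellations and $N_S\to\infty$, this rate is at least $\ln(\eta_{\min}/\eta_E)$ up to an arbitrarily small error. ∎
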